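# On the number of subproblems in sequential and parallel space decomposition for box constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Space decomposition algorithms replace a box-constrained optimization problem in $n$ variables by subproblems of dimension $q<n$. This paper bounds their worst-case cost when each of $p$ processors may choose, in every round, any affine subspace of dimension $q$ and learn the objective on all of it. Let the gradient be $L$-Lipschitz, let the initial gap be at most $\Delta$, and put $T=L\Delta/\epsilon^2$ and $\delta=1-q/n$. Suppose that $n-q\ge 12\ln(npT)$, that $\delta^2T$ exceeds an absolute constant, and that the bounds lie at least $\Delta/\epsilon$ away from the starting point. Then every randomized algorithm needs $\Omega(\delta^2T\max\{1,n/(pq)\})$ rounds to find an $\epsilon$-KKT point. For $\delta$ bounded away from zero this matches the projected gradient method, so exact global solution of the subproblems saves at most a constant factor. For small $\delta$ we show that $O(\delta T+\log(1/\delta))$ random coordinate subproblems suffice, which leaves a factor of order $\delta$ between the leading terms of the two bounds.

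**Keywords:** space decomposition; parallel; derivative free; box constraints; lower bounds

**AMS Subject Classification:** 65K05; 90C56; 90C60

## 1. Introduction

We consider the box-constrained optimization problem (BCOP)

$$\min_{x\in\mathcal F} f(x),\qquad \mathcal F=\{x\in\mathbb R^n: s\le x\le t\},$$

where $s<t$ and infinite bounds are allowed. García-Palomares, García-Urrea and Rodríguez-Hernández [8] solve it with sequential and parallel derivative-free (DF) algorithms that sample a few function values on one subspace after another. Their convergence theory leaves two choices free: how hard to work on each subspace, and how to select the subspaces. They see no efficient general rule for the second choice [8, Sections 1.4 and 4.8].

Our first objective is to find how much these two choices can gain. We let a processor learn $f$ on an entire subspace at unit cost, and we allow any adaptive or random selection of subspaces. Under the assumptions of Section 1.5, finding an approximate Karush Kuhn Tucker (KKT) point with $p$ processors and subspaces of dimension $q$ still takes at least a constant times

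$$\Big(1-\frac qn\Big)^2\,\frac{L\Delta}{\epsilon^2}\,\max\Big\{1,\frac n{pq}\Big\}\tag{1}$$

rounds. Thus, in the worst case, a subproblem that frees 99% of the variables is worth no more than a constant number of gradient steps. Our second objective is to show that (1) is sharp for $q/n$ bounded away from 1, and that some loss as $q$ approaches $n$ is unavoidable.

The rest of this section gives the model, the earlier work and the assumptions. Section 2 builds the hard functions, and Section 3 proves the lower bound. Section 4 gives the upper bounds, and Section 5 lists what remains open.

### 1.1 Notation

Norms are Euclidean, and $e_1$ is the first canonical vector. For $M\subseteq\{1,\dots,n\}$, $\mathcal R^M$ is the subspace of vectors that vanish outside $M$. The projection on $\mathcal F$ is $\mathcal P_{\mathcal F}$. The letter $C$ denotes an absolute constant that may change from line to line. Throughout, $x_0\in\mathcal F$ is the starting point, $1\le q<n$, and

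$$T=L\Delta/\epsilon^2,\qquad \delta=(n-q)/n .$$

### 1.2 Space decomposition

The usual subproblem minimizes $f$ on $\mathcal F\cap(y+\mathcal R^M)$. Such subproblems are solved in parallel in [7], inexactly in [12], and by direct search in [2,8]. The following model grants more than any such solver can extract from the subspace.

**Definition 1.1** *A $q$-subproblem is an affine subspace $\mathcal V\subset\mathbb R^n$ of dimension at most $q$. Its answer is the restriction of $f$ to $\mathcal V\cap\mathcal F$. In each round, a $(p,q)$-algorithm selects $p$ such subproblems, as a measurable function of a random seed and of all earlier answers. After its last round it returns a point of $\mathcal F$ in the same way.*

*Remark 1.2* An answer determines the global minimum on $\mathcal V\cap\mathcal F$, with or without a regularizing term, and all derivatives along feasible directions of $\mathcal V$. An iteration of the algorithms in [8] with $|M|\le q$ uses one subproblem, provided that its trial points stay in the current subspace. Any other function evaluation counts as a subproblem of its own. Communication is free, and the algorithm knows $\mathcal F,x_0,L,\Delta$ and $\epsilon$.

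### 1.3 Lower bounds

Carmon *et al.* [5] proved that $\Omega(T)$ derivative evaluations are needed in high dimension. Zhou *et al.* [17] obtained $\Omega(T)$ rounds of polynomially many evaluations when $n$ is at least of order $T^2$, up to logarithms. For gradient queries, the exponent of $T$ is now known to be optimal in fixed dimension [10,18].

The closest results concern DF algorithms. Xia and Yuan [15] proved that randomized algorithms need $\Omega(nT)$ exact function values when $n\ge CT\log(2+T)$. Peng, Tang and Jia [11] allow projections of the gradient, charged by their rank. They prove $\Omega(nT)$ for deterministic algorithms when $T\le n/\log(en)$, and they leave the randomized case open. Corollary 3.4 settles that case, and lowers the dimension needed for both results to order $\log T$.

All these oracles are local. A subproblem is not, since it also inspects points far away from anything the algorithm has found. We know of no earlier bound of type (1) for such an oracle.

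Several ingredients of the proof are borrowed. Random hidden directions and the comparison with truncated functions come from [5,14]. A hidden trench that descends against a background slope goes back to Vavasis [13], see also [4], and paths nested at several scales are used in [10]. The counting of linear measurements appears in [15,16], and [16] combines it with a linear background. What we add is a trench whose wide layers are repeatedly moved to new hidden positions, so that even a subspace of dimension close to $n$ misses its unexplored part.

### 1.4 Necessary conditions

Let $\mathcal N(x)$ be the normal cone of $\mathcal F$ at $x$, and let $\chi_f(x)=\operatorname{dist}(-\nabla f(x),\mathcal N(x))$. This residual vanishes exactly at KKT points. We call $x$ an *$\epsilon$-KKT point* if $\chi_f(x)\le\epsilon$. For every feasible unit direction $d$ at $x$,

$$\chi_f(x)\ge-\nabla f(x)^{\mathrm T}d.\tag{2}$$

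The next lemma is standard.

**Lemma 1.3** *Let $\nabla f$ be $L$-Lipschitz on $\mathcal F$, let $x\in\mathcal F$, and let $x^+=\mathcal P_{\mathcal F}(x-\nabla f(x)/L)$. Then*

$$\chi_f(x^+)^2\le4L^2\|x^+-x\|^2\le 8L\,(f(x)-f(x^+)).$$

*Proof* We have $L(x-x^+)-\nabla f(x)\in\mathcal N(x^+)$, which gives the first inequality. It also gives $\nabla f(x)^{\mathrm T}(x^+-x)\le-L\|x^+-x\|^2$, and the second follows from the Lipschitz condition. ■

### 1.5 Assumptions

**A1** $\nabla f$ is $L$-Lipschitz on $\mathcal F$, and $f(x_0)-\inf_{\mathcal F}f\le\Delta$.

**A2** All components of $x_0-s$ and $t-x_0$ are at least $\Delta/\epsilon$.

**A3** $n-q\ge12\ln(npT)$ and $\delta^2T\ge C_0$, where $C_0$ is a sufficiently large absolute constant.

A1 defines the class of problems. A2 and A3 are needed only for the lower bound. Note that A2 includes $\mathcal F=\mathbb R^n$.

## 2. A family of hard functions

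Write $x=(w,z)\in\mathbb R\times\mathbb R^{n-1}$, and think of $w$ as time. A background slope pushes $w$ back to the start, while a narrow trench around a curve $z=c(w)$ pushes it forward. The trench deepens because new layers are continually added to it.

Old layers must be wide, or the Hessian would grow with the depth. But a wide layer is easily hit by a subspace. We therefore move the layers from time to time, over a distance much larger than their radius. The moves follow the carries of a counter, so that long moves are rare.

### 2.1 Stages

Fix integers $g\ge1$, $m\ge2$ and unit vectors $u_1,\dots,u_m\in\mathbb R^{n-1}$. Put

$$b=32g,\qquad \rho_k=gb^2(b/2)^{k-1},\qquad D_k=6g\rho_k\quad(k\ge1),\qquad\rho_0=\rho_1 .$$

Fix a nondecreasing $C^\infty$ function $\psi$ such that $\psi=0$ on $(-\infty,0]$, $\psi(\xi)+\psi(1-\xi)=1$, $\psi'\le2$, and $\psi'\ge1$ on $[1/8,7/8]$. Let $\phi(\xi)=\psi(2-2\xi)$. Then $\phi=1$ for $\xi\le1/2$, $\phi=0$ for $\xi\ge1$, and

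$$\tfrac14<\phi(\xi)<\tfrac34\ \Rightarrow\ \tfrac58<\xi<\tfrac78,\qquad |\phi'|\ge2\ \text{ on }\ [\tfrac9{16},\tfrac{15}{16}].\tag{3}$$

For $r=1,2,\dots$, write down the *run* $1,2,\dots,k$, where $k$ is the largest integer such that $b^{k-1}$ divides $r$. Concatenate the runs and call the first $m$ terms $k_1,\dots,k_m$. Set $k_0=\infty$, and let $\pi(i)$ be the largest $j<i$ with $k_j>k_i$. Starting from $w_0=0$ and $c_0=0$, define

$$w_i=w_{i-1}+2D_{k_i},\qquad c_i=c_{\pi(i)}+g\rho_{k_i}u_i .$$

*Stage* $i$ is the time interval $(w_{i-1},w_i]$, and $k_i$ is its *level*. During stage $i$, with $k=k_i$, let

$$\mu(w)=\psi\Big(\frac{w-w_{i-1}}{D_k}\Big),\qquad \theta(w)=\psi\Big(\frac{w-w_{i-1}}{D_k}-1\Big),$$

$$c(w)=(1-\theta)c_{i-1}+\theta c_i,\qquad \rho(w)=(1-\theta)\rho_{k-1}+\theta\rho_k .$$

So $\mu$ rises from 0 to 1 in the first half of the stage, and $\theta$ does so in the second half. Put $c(w)=0$ for $w\le0$ and $c(w)=c_m$ for $w\ge w_m$. The *tube* $\mathcal T_i\subset\mathbb R^{n-1}$ is the union, over stage $i$, of the open balls with centre $c(w)$ and radius $\rho(w)$.

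**Lemma 2.1**

(a) *If $k_i\ge2$, then $k_{i-1}=k_i-1$.*

(b) *$w_m\le4D_1m$. Any block of consecutive stages of level at most $k$ lasts at most $4D_1b^k$.*

(c) *If $j<i$, $k_j\ge k$ and $k_{j+1},\dots,k_i<k$, then $\|c_i-c_j\|\le\rho_k/8$.*

(d) *In a stage of level $k$ we have $\|c'\|,|\rho'|\le1$ and $\|c''\|,|\rho''|\le C/D_k$.*

*Proof* Part (a) is immediate.

Level $l$ occurs once in every $b^{l-1}$ runs, and $D_l=D_1(b/2)^{l-1}$. The first $m$ stages lie in the first $m$ runs, so $w_m\le\sum_l 2D_lm/b^{l-1}=4D_1m$. A block with no level above $k$ lies within the runs $rb^k+1,\dots,(r+1)b^k$ for some $r\ge0$. It therefore lasts at most $\sum_{l\le k}2D_lb^{k-l+1}\le4D_1b^k$. This proves (b).

For (c), iterate $\pi$ starting from $i$. The levels increase strictly, and the iteration cannot jump over $j$. Hence $\|c_i-c_j\|\le g\sum_{1\le l<k}\rho_l\le2g\rho_{k-1}=\rho_k/8$.

For (d), let $k=k_i$. By (c), $\|c_{i-1}-c_{\pi(i)}\|\le\rho_{k+1}/8=2g\rho_k$. Thus $\|c_i-c_{i-1}\|\le3g\rho_k=D_k/2$. Now use $\theta'\le2/D_k$ and $|\theta''|\le C/D_k^2$. ■

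### 2.2 Layers

One *layer* $\Lambda_\tau(w,z)$ is born at each time $\tau\in(0,w_m]$, and it is defined for $w\ge\tau$. It is made of *bumps*

$$\beta[c,\rho]=\phi\Big(\frac{\|z-c\|}{\rho}\Big)\,\phi\Big(\frac{\|z-c\|}{a}\Big),\qquad a=1+8(w-\tau).$$

At the end of each stage, every existing layer has an index called its *host*. The rules for stage $i$ are as follows.

**H1** A layer born during stage $i$ equals $\beta[c(w),\rho(w)]$ for the rest of the stage. Its host becomes $i$.

**H2** A layer with host $j$ and $k_j>k_i$ equals $\beta[c_j,\rho_{k_j}]$ and keeps its host.

**H3** A layer with host $j$ and $k_j\le k_i$ equals $(1-\mu)\,\beta[c_j,\rho_{k_j}]+\mu\,\beta[c(w),\rho(w)]$. Its host becomes $i$.

After time $w_m$, all layers obey the formula in H2.

The level of a layer's host never decreases, and at the end of stage $i$ every host has level at least $k_i$. Consequently, if $j$ hosts a layer at the end of stage $i$, then

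$$k_{j+1},\dots,k_i<k_j,\quad\text{and the layer was born in one of the stages }\pi(j)+1,\dots,j.\tag{4}$$

In particular, different hosts have different levels.

Let $\sigma=1/200$, $\omega(\tau)=\psi(\tau)\psi(w_m-\tau)$ and $h(w)=\int_0^w(2\psi(\xi-1)-1)\,d\xi$. Note that $h'=-1$ for $w\le1$ and $h'=1$ for $w\ge2$. The hard function is

$$F(w,z)=h(w)+\sigma\sqrt{1+\|z\|^2}-W(w,z),\qquad W(w,z)=2\int_0^{\min\{w,w_m\}}\omega(\tau)\Lambda_\tau(w,z)\,d\tau,\tag{5}$$

with $W=0$ for $w\le0$.

**Lemma 2.2**

(a) *Every bump $\beta[c,\rho]$ that has positive weight in a layer at time $w$ satisfies $\|c(w)-c\|\le\min\{\rho,a\}/8$.*

(b) *In H3, whenever $\mu'(w)\ne0$, the difference $\beta[c(w),\rho(w)]-\beta[c_j,\rho_{k_j}]$ is nonpositive. It vanishes if $\|z-c(w)\|\le1$.*

(c) *If $w-\tau\le1/128$, then $\Lambda_\tau=\phi(\|z-c(w)\|/a)$.*

*Proof* (a) Only a bump $\beta[c_j,\rho_{k_j}]$ needs an argument. Since $\|c'\|\le1$, we have $\|c(w)-c_j\|\le w-w_j\le a/8$. Under H2, both $c_{i-1}$ and $c_i$ are within $\rho_{k_j}/8$ of $c_j$, by (4) and Lemma 2.1(c). Under H3, the bump has positive weight only in the first half of the stage. There $c(w)=c_{i-1}$, and the same bound applies. After time $w_m$, it applies to $c_m$.

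(b) We are in the first half of stage $i$. Let $k=k_i$. If $j=i-1$, then $\rho_{k_j}=\rho_{k-1}$ and the two bumps coincide. If $j<i-1$, then $k_{i-1}<k_j\le k$, so Lemma 2.1(a) gives $k_{i-1}=k-1$ and $k_j=k$. The layer was born before stage $i-1$, so $a\ge16D_{k-1}\ge\rho_k$. Wherever $\beta[c(w),\rho(w)]\ne0$, we have

$$\|z-c_j\|\le\rho_{k-1}+\rho_k/8\le\rho_k/2,$$

and hence $\beta[c_j,\rho_k]=1$. If $\|z-c(w)\|\le1$, both bumps equal 1.

(c) Either the layer was born in the current stage, or it was born in the preceding one and $c(w)$ has not moved since that stage ended. In both cases its bumps are centred at $c(w)$. Since $a\le17/16\le\rho_1/2$, their first factor equals 1 wherever the second is nonzero. ■

### 2.3 Properties

**Lemma 2.3** *$F$ is $C^\infty$, and $\|\nabla^2F\|\le\Gamma$ for an absolute constant $\Gamma\ge1$. Moreover, $F(0)-\inf F\le12D_1m$.*

*Proof* Each layer is smooth in $(w,z)$. Indeed, at a junction of stages both formulas reduce to the bump of the host, and all derivatives of $\mu$ and $\theta$ vanish. By Lemma 2.2(c), $\Lambda_\tau$ is also smooth in $\tau$ near $\tau=w$.

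Leibniz's rule now shows that $W$ is smooth, and that $\nabla^2W$ is the integral of $2\omega\nabla^2\Lambda_\tau$ plus boundary terms. These terms involve only $\omega$, $\omega'$, and the value and first derivatives of $\phi(\|z-c(w)\|/a)$ at $\tau=w$. They are bounded by $C$.

Consider a factor $\phi(\|z-c\|/\varrho)$, where $\varrho$ is either $\rho$ or $a$. Its derivatives vanish unless $\varrho/2\le\|z-c\|\le\varrho$, and $\|c'\|\le1$, $|\varrho'|\le8$. Its gradient is therefore bounded by $C/\varrho$, and its Hessian by $C/\varrho^2+C(\|c''\|+|\varrho''|)/\varrho$.

Let $k$ be the level of the layer's host at the end of the current stage, or at time $w_m$ if $w>w_m$. All radii $\rho$ in the layer are at least $\rho_{k-1}$. If H1 or H3 applies, then $k$ is the level of the current stage, with $D_k\ge\rho_{k-1}$, $|\mu'|\le2/D_k$ and $|\mu''|\le C/D_k^2$. Hence

$$\|\nabla^2\Lambda_\tau\|\le C\,(a^{-2}+\rho_{k-1}^{-2}).$$

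We have $\int a^{-2}d\tau\le1/8$. By (4) and Lemma 2.1(b), the birth times with a given $k$ have measure at most $4D_1b^k$. Finally,

$$\sum_{k\ge1}\frac{4D_1b^k}{\rho_{k-1}^2}=\frac{4D_1}{\rho_1^2}\Big(b+b^2\sum_{l\ge0}(4/b)^l\Big)\le\frac{12D_1b^2}{\rho_1^2}=72 .$$

The first two terms of $F$ also have bounded Hessians, which proves the first claim. Since $h\ge-2$ and $0\le W\le2w_m$, the gap is at most $2w_m+2\le12D_1m$. ■

Next we show that all approximate KKT points lie over the last tube.

**Lemma 2.4** *Consider $F$ on any box that contains $[-w_m,w_m]^n$. If $(w,z)$ is feasible and $z\notin\mathcal T_m$, then $\chi_F(w,z)\ge1/600$.*

*Proof* We use (2) with three directions. The direction $e_1$ is feasible if $w<w_m$, and $-e_1$ is feasible if $w>0$. The direction $(0,c(w)-z)$ is always feasible, because $\|c(w)\|\le w_m$.

(i) *$w\le2$.* Here $c(w)=0$. All layers are nondecreasing in $w$ and nonincreasing in $\|z\|$, so

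$$\partial_wF\le h'(w)-2\omega(w)\phi(\|z\|).$$

This is at most $-1$ if $w\le1$ or $\|z\|\le1/2$. Otherwise, the slope of $F$ toward $z=0$ is at most $-\sigma/\sqrt5<-1/600$.

(ii) *$w>2$.* Differentiate (5) in $z$ by the product rule. Each factor $\phi(\|z-c\|/\varrho)$ contributes to the integrand a vector $\kappa\,(c-z)/\|c-z\|$ with $\kappa\ge0$. Let $Q$ be the integral over $\tau$ of the sum of these coefficients $\kappa$.

If $\kappa>0$, then Lemma 2.2(a) gives $\|z-c\|\ge\varrho/2\ge4\|c(w)-c\|$. So the angle between $c-z$ and $c(w)-z$ has cosine at least $3/4$. If $Q\ge3\sigma$, the slope of $F$ toward $(w,c(w))$ is therefore at most $\sigma-3Q/4<-\sigma$, and we are done.

Assume now that $Q<3\sigma$. Differentiation in $w$ gives

$$\partial_wF=1-2\omega(w)\phi(\|z-c(w)\|)-E_1-E_2,$$

where $E_1$ collects the derivatives of the factors, and $E_2$ the derivatives of the weights $\mu$ and $1-\mu$. Since $\|c'\|+|\varrho'|\le9$, we have $|E_1|\le9Q<1/4$. By Lemma 2.2(b), $E_2\le0$, with equality if $\|z-c(w)\|\le1$.

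If $\omega(w)\phi(\|z-c(w)\|)\le1/4$, then $\partial_wF\ge1/4$, and the direction $-e_1$ proves the claim.

Otherwise $\|z-c(w)\|<1$. As $z\notin\mathcal T_m$, this forces $w<w_m-1$. Hence $\omega=1$ on $[1,w]$, and $E_2=0$. If $\phi(\|z-c(w)\|)\ge3/4$, then $\partial_wF\le-1/4$, and the direction $e_1$ proves the claim.

In the remaining case, (3) gives $5/8<\|z-c(w)\|<7/8$. For $\tau\in[w-1/128,w]$ we have $1\le a\le17/16$, so $\|z-c(w)\|/a\in[9/16,15/16]$. By Lemma 2.2(c) and (3), these layers alone give

$$Q\ge2\cdot\frac1{128}\cdot2\cdot\frac{16}{17}=\frac1{34}>3\sigma,$$

a contradiction. ■

It remains to record how $F$ depends on the vectors $u_i$. Give *index* $i$ to the bumps $\beta[c_i,\rho_{k_i}]$ and to the bumps $\beta[c(w),\rho(w)]$ of stage $i$. Let $F_j$ be obtained from (5) by deleting all bumps of index greater than $j$.

**Lemma 2.5**

(a) *$F(w,z)=F_j(w,z)$ whenever $z\notin\bigcup_{i>j}\mathcal T_i$.*

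(b) *$F_j(w,z)$ is determined by $(w,z)$, by $u_1,\dots,u_{j-1}$, and by the three numbers $u_j^{\mathrm T}z$, $u_j^{\mathrm T}c_{j-1}$ and $u_j^{\mathrm T}c_{\pi(j)}$.*

(c) *Let $i\ge2$. Let $\mathcal E\subset\mathbb R^{n-1}$ be a linear subspace that contains $c_{\pi(i-1)}$, and also $c_{\pi(i)}$ if $\pi(i)<i-1$. If*

$$\operatorname{dist}(u_{i-1},\mathcal E+\mathbb Ru_i)\ge2/g\quad\text{and}\quad\operatorname{dist}(u_i,\mathcal E+\mathbb Ru_{i-1})\ge2/g,\tag{6}$$

*then $\mathcal E\cap\mathcal T_i=\emptyset$.*

*Proof* A bump of index $i$ vanishes outside $\mathcal T_i$, which gives (a).

A bump of index less than $j$ involves only $u_1,\dots,u_{j-1}$. The centre of a bump of index $j$ is a known linear combination of $c_{j-1}$, $c_{\pi(j)}$ and the unit vector $u_j$. Expanding its squared distance to $z$ gives (b).

For (c), during stage $i$ we can write $c(w)=v+\alpha u_{i-1}+\alpha'u_i$ with $v\in\mathcal E$, where

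$$\alpha\ge(1-\theta)g\rho_{k_{i-1}}\ge(1-\theta)g\rho_{k_i-1},\qquad\alpha'=\theta g\rho_{k_i}.$$

By (6), $\operatorname{dist}(c(w),\mathcal E)\ge(2/g)\max\{\alpha,\alpha'\}\ge(\alpha+\alpha')/g\ge\rho(w)$. ■

## 3. Sequential and parallel lower bounds

We use the following estimate [6, Lemma 2.2]. If $u$ is uniform on the unit sphere of $\mathbb R^d$, $1\le k<d$ and $0<\eta<1$, then the sum of the squares of $k$ given coordinates of $u$ is at most $\eta k/d$ with probability at most $\exp(\frac k2(1-\eta+\ln\eta))$.

**Lemma 3.1** *Let $u$ be uniform on the unit sphere of $\mathbb R^d$, and let $1\le k<d$. Choose vectors $v_1,\dots,v_r$, with $r\le d-k$, so that each $v_l$ is a measurable function of $u^{\mathrm T}v_1,\dots,u^{\mathrm T}v_{l-1}$. Then*

$$\Pr\big[\operatorname{dist}(u,\operatorname{span}\{v_1,\dots,v_r\})^2\le k/(9d)\big]\le e^{-k/2}.$$

*Proof* Orthonormalize the vectors as they are chosen, replacing a dependent vector by a new orthogonal one, and complete them to a basis. Each basis vector is determined by the preceding coordinates of $u$. Given those coordinates, $u$ is uniform on the sphere that they cut out. So the next coordinate has the same conditional law as in a fixed basis, and the coordinate vector of $u$ is uniform on the unit sphere. The squared distance is at least the sum of the squares of the last $k$ coordinates. Apply the estimate with $\eta=1/9$. ■

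**Theorem 3.2** *There is an absolute constant $\gamma_0>0$ with the following property. Under A2 and A3, consider any $(p,q)$-algorithm that uses at most*

$$\gamma_0\,\delta^2\,T\max\{1,n/(pq)\}$$

*rounds. Then there is a $C^\infty$ function satisfying A1 on which it returns an $\epsilon$-KKT point with probability at most $1/T$.*

*Proof* *Scaling.* Put

$$g=\lceil9/\sqrt\delta\,\rceil,\qquad m=\Big\lfloor\frac T{12\cdot10^6\,\Gamma D_1}\Big\rfloor,\qquad\lambda=\frac{1000\,\Gamma\epsilon}L .$$

Since $D_1=6144g^4\le C\delta^{-2}$, a large enough $C_0$ ensures that $m\ge3$, $m-2\ge\delta^2T/C$ and $n-q\ge28$. Draw $u_1,\dots,u_m$ independently and uniformly from the unit sphere of $\mathbb R^{n-1}$, and let

$$f(x)=\frac{L\lambda^2}\Gamma\,F\Big(\frac{x-x_0}\lambda\Big).$$

By Lemma 2.3, $f$ satisfies A1. Moreover $\lambda w_m\le4\lambda D_1m\le\Delta/\epsilon$, so by A2 the rescaled box contains $[-w_m,w_m]^n$. Since $\chi_f=1000\epsilon\,\chi_F$ at corresponding points, Lemma 2.4 shows that every $\epsilon$-KKT point has $z\in\mathcal T_m$. We work in the variables $(w,z)$ from now on.

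*An ideal run.* Let

$$\ell=\Big\lceil\frac{n-q}{4p(q+1)}\Big\rceil .$$

Treating $q\le n/2$ and $q>n/2$ separately, we see that $\ell\ge\frac1{16}\max\{1,n/(pq)\}$. For small enough $\gamma_0$, the algorithm therefore uses at most $(m-2)\ell$ rounds. Regard the returned point as a subproblem of dimension 0 in one more round.

Group the rounds into *phases* $j=1,\dots,m-1$ of $\ell$ rounds each. In the *ideal run*, the subproblems of phase $j$ are answered with $F_j$ in place of $F$. Call a subproblem of phase $j$ *bad* if it contains a point with $z\in\mathcal T_i$ for some $i>j$.

Suppose that the ideal run has no bad subproblem. By Lemma 2.5(a) and induction on the rounds, it coincides with the true run. The returned point then has $z\notin\mathcal T_m$, so the algorithm fails.

*Probability of a bad subproblem.* Fix a round of phase $j$, a processor, and an index $i>j$. Let $\mathcal V$ be the subproblem that this processor selects in the ideal run. Let $\mathcal E$ be the linear span of the $z$-parts of the points of $\mathcal V$, together with the one or two centres named in Lemma 2.5(c). Then $\dim\mathcal E\le q+3$, and these centres involve neither $u_{i-1}$ nor $u_i$.

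Let $u$ be either of $u_{i-1},u_i$, and let $u'$ be the other. Condition on the seed and on all the vectors $u_1,\dots,u_m$ except $u$. The index of $u$ is at least $j$, so the answers in earlier phases do not depend on $u$.

If the index exceeds $j$, the answers in phase $j$ do not depend on $u$ either. If it equals $j$, Lemma 2.5(b) shows that the earlier answers of this phase are determined by adaptively chosen inner products with $u$. Two of these serve the whole phase, and each subproblem adds at most $q+1$, one for each point of an affine basis. Their number is at most

$$2+(\ell-1)p(q+1)<2+(n-q)/4 .$$

Append to the vectors used in these products a spanning set of $\mathcal E+\mathbb Ru'$. We obtain fewer than $q+(n-q)/4+6$ adaptively chosen vectors in dimension $d=n-1$. As $n-q\ge28$, Lemma 3.1 applies with $k=\lceil(n-q)/2\rceil$. Since $k/(9d)\ge\delta/18\ge4/g^2$, each inequality in (6) fails with probability at most

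$$e^{-(n-q)/4}\le(npT)^{-3}.$$

There are at most $m\ell p\le npT$ subproblems and at most $T$ indices $i$. By Lemma 2.5(c), some subproblem is bad with probability at most $2npT^2(npT)^{-3}\le1/T$. This bounds the probability of success averaged over $u_1,\dots,u_m$, so it also holds for some fixed choice of these vectors. ■

Together with Proposition 4.1 below, the theorem gives the exact order of the cost.

**Corollary 3.3** *Fix $\delta_0>0$, let $q\le(1-\delta_0)n$, and assume A2 and A3. The least number of rounds in which a $(p,q)$-algorithm finds an $\epsilon$-KKT point, with probability at least $2/3$ on every function satisfying A1, is*

$$\Theta\big(T\max\{1,n/(pq)\}\big),$$

*with constants that depend only on $\delta_0$.*

In particular, a sequential algorithm needs $\Theta(nT/q)$ subproblems. Within the range of A3, processors beyond the first $\lceil n/q\rceil$ gain only a constant factor.

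**Corollary 3.4** *Let $\mathcal F=\mathbb R^n$, $T\ge4C_0$ and $n\ge1+12\ln(nT)$. Suppose that a call with a point $x$ and a matrix $V$ returns $f(x)$ and $V^{\mathrm T}\nabla f(x)$, at cost $1+\operatorname{rank}V$. Every randomized algorithm with total cost at most $\gamma_0nT/4$ succeeds with probability at most $1/T$ on some function satisfying A1. The same holds for function values alone.*

*Proof* A call of cost $r$ can be simulated by at most $r$ subproblems of dimension 1. Apply Theorem 3.2 with $p=q=1$ and $\delta\ge1/2$. ■

## 4. Upper bounds

### 4.1 Projected gradient

**Proposition 4.1** *Under A1, a deterministic $(p,q)$-algorithm finds an $\epsilon$-KKT point in $\lceil n/(pq)\rceil\lceil8T\rceil$ rounds.*

*Proof* The gradient at a point is determined by $\lceil n/q\rceil$ coordinate subproblems through that point. Take $\lceil8T\rceil$ projected gradient steps, and return the end point of the shortest one. By Lemma 1.3, its squared residual is at most $8L\Delta/\lceil8T\rceil\le\epsilon^2$. ■

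### 4.2 Large random subspaces

When few variables are left out, accurate solution of the subproblems does pay off. The random index sets of [8, Section 4.8] are enough to show it.

For a function $\Phi$ and a point $x\in\mathcal F$, let $S(\Phi,x)$ be a global minimizer of $\Phi$ on $\mathcal F\cap(x+\mathcal R^M)$. Here $M$ is a fresh uniformly random set of $q$ indices, and ties are broken lexicographically. Below, $\Phi$ is always $f$ plus a known strongly convex quadratic. So the minimizer exists, and it costs one subproblem.

**Lemma 4.2** *If $\nabla\Phi$ is $2L$-Lipschitz on $\mathcal F$, then for all $x,y\in\mathcal F$,*

$$\mathbb E\,\Phi(S(\Phi,x))\le(1-\delta)\Phi(y)+\delta\,\Phi(x)+2\delta L\|y-x\|^2 .$$

*Proof* Let $y_M$ agree with $y$ on $M$ and with $x$ elsewhere. This point is feasible because $\mathcal F$ is a box. We have $\mathbb E(y_M-y)=\delta(x-y)$ and $\mathbb E\|y_M-y\|^2=\delta\|x-y\|^2$. Thus

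$$\mathbb E\,\Phi(y_M)\le\Phi(y)+\delta\,\nabla\Phi(y)^{\mathrm T}(x-y)+\delta L\|x-y\|^2 .$$

Now use $\nabla\Phi(y)^{\mathrm T}(x-y)\le\Phi(x)-\Phi(y)+L\|x-y\|^2$. ■

A factor proportional to $n-q$ arises in a similar way in the subspace cubic Newton method for convex problems [9]. The accumulated regularization in line 4 of Figure 1 follows an idea of [1,3].

> 1. $\nu=16\delta L$, $\ I=\lceil24000\,\delta T\rceil$, $\ J=\lceil\log_4(1/\delta)\rceil$
> 2. FOR $i=0,\dots,I-1$: $\ x_{i+1}=S(f+\nu\|\cdot-x_i\|^2,\ x_i)$
> 3. Let $y_0=x_i$ for a uniformly random $i\in\{0,\dots,I-1\}$, and $\Phi_0=f+2\nu\|\cdot-y_0\|^2$
> 4. FOR $j=0,\dots,J-1$: $\ \Phi_{j+1}=\Phi_j+\nu\|\cdot-y_j\|^2$, $\ y_{j+1}=S(\Phi_{j+1},y_j)$
> 5. Return $\hat x=\mathcal P_{\mathcal F}\big(y_J-\nabla\Phi_J(y_J)/(2L)\big)$

Figure 1. Sequential algorithm with large random subspaces.

**Theorem 4.3** *Assume A1 and $\delta\le1/256$. The algorithm in Figure 1 uses $I+J+2=O(\delta T+\log(1/\delta))$ subproblems, and it returns an $\epsilon$-KKT point with probability at least $2/3$.*

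*Proof* Line 5 needs two subproblems. Since $\delta\le1/256$, we have $2\nu(J+2)\le L$. All the functions in Figure 1 therefore have $2L$-Lipschitz gradients. Minima below are taken over $\mathcal F$.

Let $G(x)=f(x)-\min_y\,(f(y)+2\nu\|y-x\|^2)$. Apply Lemma 4.2 to line 2, with $y$ the minimizer in $G(x_i)$. As $2\delta L\le(1-\delta)\nu$,

$$\mathbb E[f(x_{i+1})\mid x_i]\le f(x_i)-(1-\delta)G(x_i).$$

Summing over $i$ gives $\mathbb E\,G(y_0)\le\bar G$, where $\bar G=2\Delta/I$.

Put $G_j=\Phi_j(y_j)-\min\Phi_j$, so that $G_0=G(y_0)$. Let $y$ minimize $\Phi_{j+1}$. Since $\Phi_{j+1}(y_j)=\Phi_j(y_j)$, we have

$$\Phi_{j+1}(y_j)-\Phi_{j+1}(y)\le G_j\quad\text{and}\quad\nu\|y-y_j\|^2\le G_j .$$

Lemma 4.2 then bounds the conditional expectation of $G_{j+1}$ by $(\delta+1/8)G_j\le G_j/4$. Hence $\mathbb E\,G_j\le4^{-j}\bar G$.

Lemma 1.3 gives $\chi_{\Phi_J}(\hat x)\le4\sqrt{LG_J}$. Also $\Phi_J(\hat x)\le\Phi_J(y_J)\le\Phi_j(y_j)$ for $j<J$. Since $\Phi_J\ge\Phi_j+\nu\|\cdot-y_j\|^2$, it follows that $\nu\|\hat x-y_j\|^2\le G_j$. Removing the gradients of the quadratic terms, we get

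$$\chi_f(\hat x)\le4\sqrt{LG_J}+4\sqrt{\nu G_0}+2\sum_{j<J}\sqrt{\nu G_j}.$$

By Jensen's inequality and $4^{-J}\le\delta$, we obtain $\mathbb E\,\chi_f(\hat x)\le36\sqrt{\delta L\bar G}\le\epsilon/3$. Markov's inequality ends the proof. ■

### 4.3 Hyperplanes

Some condition on $n-q$ is needed in Theorem 3.2. This follows from the bisection idea of [4,13], which we spell out for our oracle.

**Proposition 4.4** *Assume A1 and $q=n-1$, and let $\mathcal F$ have finite diameter $R\ge\epsilon/L$. Then $4n\lceil\log_2(6LR/\epsilon)\rceil+2$ subproblems suffice to find an $\epsilon$-KKT point.*

*Proof* We maintain a sub-box and a point $x$ in it. The value $f(x)$ is strictly below all values on the faces created by earlier cuts. Initially the sub-box is $\mathcal F$ and $x=x_0$.

Bisect the sub-box, cycling through the coordinates. Let $y$ be the better of $x$ and a minimizer on the cut, and compute $\nabla f(y)$. This takes four subproblems. If $y$ is a KKT point, stop. Otherwise, as $y$ lies on no earlier cut face, a gradient step projected on the sub-box strictly decreases $f$. Take the new point as $x$, and keep the half that contains it.

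After the stated number of cuts, the diameter is at most $\epsilon/(6L)$. A minimizer $x_*$ on the sub-box lies on no cut face, so it is a KKT point of the BCOP. The map $x\mapsto x^+$ of Lemma 1.3 is 2-Lipschitz and fixes $x_*$. Hence $\|x^+-x\|\le3\|x-x_*\|$ and $\chi_f(x^+)\le\epsilon$. ■

On the smallest box allowed by A2, this count is $O(n\log(nT))$. For large $T$ it is far below $\delta^2T=T/n^2$.

## 5. Final remarks

Under A1–A3, and with a fixed fraction of the variables left out of each subproblem, the worst-case cost of space decomposition is now known up to a constant. No rule for selecting subspaces and no subproblem solver improves on the order of the projected gradient method. This supports two positions taken in [8]: subproblems need not be solved accurately, and an efficient decomposition depends on the structure of the problem. The result counts subproblems, so it does not exclude savings on partially separable functions, whose subproblems are cheaper.

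Three questions remain open.

- As $\delta\to0$, we locate the sequential cost only between $\delta^2T$ and $\delta T+\log(1/\delta)$.
- We have not determined the cost when $n-q$ lies between 2 and $12\ln(npT)$.
- The trench has length of order $\Delta/\epsilon$, so the proof does not cover boxes much smaller than A2 allows.
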